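# A SHORT PROOF OF THE LARSEN–POLAK SUFFICIENT CONDITIONS FOR CONTINUOUS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Continuous linear programs originate in the bottleneck problems of Bellman [1], who certified the optimality of a feasible solution by finding a dual feasible solution of the same value. Tyndall [2] and Levinson [3] gave hypotheses under which such a pair exists. Larsen and Polak [4] took a constructive route, and allowed a time delay in the constraints. Assuming that the leading matrix is nonsingular and that either it or its inverse is nonnegative, they built candidate solutions from differential equations. Their main result, Duality Theorem Ia, says that when the matrix is nonnegative, their primal candidate is optimal as soon as it is feasible. Three companion theorems treat a nonnegative inverse and, under an additional sign condition, the dual problem.

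The proof in [4] forms a Lagrangian, integrates by parts, enlarges the feasible set, maximizes the integrand over the larger set, and returns to the original one. We show that these steps can be dispensed with. Once integrated, the multiplier equation describes a feasible solution of the opposite problem, and this solution has the same value as the candidate because matrix multiplication is associative. Each of the four theorems then needs one line of sign checking, and each yields optimal solutions to both problems. The four further duality theorems of [4], which assume that two matrices commute, need no calculation.

The ingredients are classical. The inequality in our Theorem 1 is Bellman's weak duality; compare [4, Theorem 1] and [5, Theorem 2.1]. Generating primal and dual solutions from one matrix imitates the use of the basis inverse in the simplex method [6], whose continuous time form was studied by Perold [7]. The candidates, multipliers and sign conditions are those of [4], where a comparison of values is also used under the commutation hypothesis. What we add is the observation that the multiplier already supplies the certificate, with no such hypothesis. We have not found this observation in the literature. No result of [1–7] is assumed below.

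## NOTATION

Functions are defined on $[0,T]$ and are set equal to zero elsewhere. Relations between functions hold almost everywhere, and solutions of differential equations are absolutely continuous. An integral without limits is taken over $[0,T]$. A vector on the left of a product is a row, and one on the right is a column. Inequalities between vectors or matrices are componentwise.

Put $1(r)=1$ for $r>0$ and $1(r)=0$ otherwise. For $p\in R^n$, let $p^+$ have components $\max(p_i,0)$, and let $S(p)=\operatorname{diag}(1(p_i))$. Then

$$pS(p)=p^+,\qquad p^+\ge 0,\qquad p^+\ge p.$$

Equation $(m)$ of [4] is cited as LP$(m)$. The duality theorems keep the labels they have there.

## STATEMENT OF THE PROBLEM

The data are bounded measurable functions $a,b$ with values in $R^n$, and constant $n\times n$ matrices $B,C,D$, with $B$ nonsingular. For integrable $x$ and $y$ write

$$(Kx)(t)=\int_0^t [Cx(s)+Dx(s-1)]\,ds,\qquad (yK)(t)=\int_t^T [y(s)C+y(s+1)D]\,ds .$$

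**Primal Problem:** Maximize $\int ax$ over the set $X$ of integrable functions satisfying

$$x\ge 0,\qquad Bx\le b+Kx. \tag{1}$$

**Dual Problem:** Minimize $\int yb$ over the set $Y$ of integrable functions satisfying

$$y\ge 0,\qquad yB\ge a+yK. \tag{2}$$

Members of $X$ and $Y$ are called feasible. One may also require feasible functions to be bounded, or to satisfy the constraints at every $t$. This only removes competitors, so a candidate that meets these requirements and is optimal in our sense remains optimal.

**Theorem 1:** Let $x\in X$ and $y\in Y$. Suppose that, for one and the same matrix function $G(t)$,

$$x=G\,(b+Kx), \tag{3}$$

$$y=(a+yK)\,G. \tag{4}$$

Then $x$ and $y$ are optimal, and $\int ax=\int yb$.

**Proof:** For any $\xi\in X$ and $\eta\in Y$, the constraints give

$$(a+\eta K)\,\xi\ \le\ \eta B\xi\ \le\ \eta\,(b+K\xi). \tag{5}$$

By Fubini's theorem, $\int(\eta K)\xi$ and $\int\eta(K\xi)$ both equal the absolutely convergent integral

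$$\iint \eta(t)\,[\,1(t-s)\,C+1(t-s-1)\,D\,]\,\xi(s)\,ds\,dt .$$

Integrating the outer members of (5) therefore gives $\int a\xi\le\int\eta b$. For the pair $(x,y)$, both outer members are $(a+yK)\,G\,(b+Kx)$, so equality holds. Hence $\int a\xi\le\int yb=\int ax\le\int\eta b$ for all $\xi\in X$, $\eta\in Y$. ∎

## REFORMULATION OF THE PROBLEM

The results of [4] are expressed in the variables

$$z(t)=\int_0^t x(s)\,ds,\qquad w(t)=-\int_t^T y(s)\,ds,$$

with slacks $u=b+Kx-Bx$ and $v=yB-a-yK$. The pair $(z,u)$ is feasible, or optimal, exactly when $x=\dot z$ is. The same holds for $(w,v)$ and $y=\dot w$. We can therefore leave the slacks out of our statements. (Their definitions correct three misprints: LP(17) needs $-u$, LP(64) needs $I-\Delta$, and LP(91) needs $I-N$.)

Each candidate in [4] solves, for some $G$, one of the equations

$$\dot z(t)=G(t)\,[\,b(t)+Cz(t)+Dz(t-1)\,],\qquad z(0)=0, \tag{6}$$

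$$\dot w(t)=[\,a(t)-w(t)C-w(t+1)D\,]\,G(t),\qquad w(T)=0. \tag{7}$$

These are just (3) for $x=\dot z$ and (4) for $y=\dot w$.

Each multiplier in [4] solves one of the equations

$$\dot\lambda(t)=y(t)C+y(t+1)D,\quad \lambda(T)=0,\qquad\text{where } y=(a-\lambda)G, \tag{8}$$

$$\dot\mu(t)=-Cx(t)-Dx(t-1),\quad \mu(0)=0,\qquad\text{where } x=G(b-\mu). \tag{9}$$

In integrated form these read $\lambda=-yK$ and $\mu=-Kx$. *Thus the function $y$ in (8) satisfies (4), and the function $x$ in (9) satisfies (3).* To apply Theorem 1 to the pair (6), (8), or to the pair (7), (9), we need only check feasibility.

## PRIMAL APPROACH

We first prove the main theorem. With the choice of $G$ made in it, (8) and (6) are LP(27) and LP(32). In each of Theorems Ia–IVa, the final sentence is an addition to the statement in [4].

**Duality Theorem Ia:** Let $B\ge0$. Let $\lambda$ and $z$ solve (8) and (6) with

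$$G=B^{-1}\Lambda,\qquad \Lambda=S\big((a-\lambda)B^{-1}\big).$$

If $\dot z$ is feasible, then it is optimal for the primal problem. In that case $y=(a-\lambda)G$ is optimal for the dual problem.

**Proof:** Put $p=(a-\lambda)B^{-1}$. Then $y=p^+\ge0$ and, since $B\ge0$,

$$yB\ \ge\ pB=a-\lambda=a+yK .$$

So $y\in Y$, and Theorem 1 applies. ∎

In the next theorem, (8) and (6) are LP(28) and LP(33), where the multiplier is called $\delta$.

**Duality Theorem IIa:** Let $B^{-1}\ge0$. Let $\lambda$ and $z$ solve (8) and (6) with

$$G=\Delta B^{-1},\qquad \Delta=S(a-\lambda).$$

If $\dot z$ is feasible, then it is optimal for the primal problem. In that case $y=(a-\lambda)G$ is optimal for the dual problem.

**Proof:** We have $y=(a-\lambda)^+B^{-1}\ge0$ and $yB=(a-\lambda)^+\ge a-\lambda=a+yK$. So $y\in Y$, and Theorem 1 applies. ∎

The dual candidates in LP(56) and LP(63) are formed with the two factors of $G$ in the opposite order. This accounts for the commutation hypothesis in the following results.

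**Duality Theorems Ib and IIb:** Construct $\lambda,z,G$ as in Theorem Ia (respectively IIa), with no sign assumption on $B$ or $B^{-1}$. Let $w$ solve (7) with $\Lambda B^{-1}$ (respectively $B^{-1}\Delta$) in place of $G$. If $\dot z$ and $\dot w$ are feasible and $B^{-1}$ commutes with $\Lambda(t)$ (respectively $\Delta(t)$), then both are optimal.

**Proof:** The matrix used in (7) equals $G$, so Theorem 1 applies. ∎

## DUAL APPROACH

Now the candidate is $y=\dot w$, and the multiplier supplies $x$. Recall that $a+yK=a(t)-w(t)C-w(t+1)D$. In the first theorem below, (7) and (9) are LP(75) and LP(81). In the second they are LP(76) and LP(82), where the multiplier is called $\nu$.

**Duality Theorem IIIa:** Let $B\ge0$. Let $w$ and $\mu$ solve (7) and (9) with

$$G=MB^{-1},\qquad M=S(a+yK),\qquad y=\dot w .$$

If $y$ is feasible and $B^{-1}(b-\mu)\ge0$, then $y$ is optimal for the dual problem. In that case $x=G(b-\mu)$ is optimal for the primal problem.

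**Proof:** Put $r=B^{-1}(b-\mu)\ge0$. Then $x=Mr$, so $0\le x\le r$ and $Bx\le Br=b-\mu=b+Kx$. So $x\in X$, and Theorem 1 applies. ∎

**Duality Theorem IVa:** Let $B^{-1}\ge0$. Let $w$ and $\mu$ solve (7) and (9) with

$$G=B^{-1}N,\qquad N=S\big((a+yK)B^{-1}\big),\qquad y=\dot w .$$

If $y$ is feasible and $b-\mu\ge0$, then $y$ is optimal for the dual problem. In that case $x=G(b-\mu)$ is optimal for the primal problem.

**Proof:** We have $x=B^{-1}N(b-\mu)\ge0$ and $Bx=N(b-\mu)\le b-\mu=b+Kx$. So $x\in X$, and Theorem 1 applies. ∎

The primal candidates in LP(88) and LP(90) again have the factors reversed.

**Duality Theorems IIIb and IVb:** Construct $w,G$ as in Theorem IIIa (respectively IVa), with no sign assumption on $B$ or $B^{-1}$. Let $z$ solve (6) with $B^{-1}M$ (respectively $NB^{-1}$) in place of $G$. If $\dot z$ and $\dot w$ are feasible and $B^{-1}$ commutes with $M(t)$ (respectively $N(t)$), then both are optimal.

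**Proof:** The matrix used in (6) equals $G$, so Theorem 1 applies. ∎

## EXISTENCE AND A SPECIAL CASE

The eight duality theorems are now proved. As in [4], they take the solutions of the differential equations as given. For completeness we show that these solutions exist, which recovers Theorems 2–5 of [4] without piecewise continuity of $a$.

**Theorem 2:** For bounded measurable $a,b$ and nonsingular $B$, each differential equation used in the duality theorems has exactly one solution. The associated functions $x$ and $y$ are bounded.

**Proof:** The substitutions $x=\dot z$, $y=\dot w$, $\lambda=-yK$ and $\mu=-Kx$ put the solutions of (6)–(9) in one-to-one correspondence with those of (3) or (4). The equation that determines $G$ becomes

$$y=\big((a+yK)B^{-1}\big)^+\quad\text{in cases I and IV},\qquad y=(a+yK)^+B^{-1}\quad\text{in cases II and III}.$$

Once it is solved, the remaining equations are (3) or (4) with a known bounded measurable matrix function.

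Each of these equations has the form $f=\Phi f$, where $\Phi$ takes integrable functions to bounded ones. The map $p\mapsto p^+$ is Lipschitz. Hence, after reversing time in the equations for $y$, there is an $L>0$ with

$$|\Phi f(t)-\Phi g(t)|\le L\int_0^t|f(s)-g(s)|\,ds .$$

Following Bielecki [8], give $L^\infty$ the equivalent norm $\operatorname{ess\,sup}\,e^{-2Lt}|f(t)|$. In this norm $\Phi$ is a contraction with constant $1/2$. It has a unique fixed point, to which its iterates converge. ∎

The next result contains Theorem 9 of [4], which assumes in addition that $D=0$ and that $a$ is piecewise continuous.

**Theorem 3:** If $B=I$ and $C,D,b\ge0$, then the hypotheses of Duality Theorems IIIa and IIIb hold, and both problems have optimal solutions.

**Proof:** The solution of $y=(a+yK)^+$ satisfies (2). The solution of $x=M(b+Kx)$ is the limit of iterates starting from zero, all of which are nonnegative. Hence $b-\mu=b+Kx\ge x\ge0$. This gives both the sign condition of IIIa and the feasibility of $x$. Finally, $I$ commutes with $M$. ∎

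## CONCLUDING REMARKS

**What the Proof Uses.** The eight duality theorems rest on one application of Fubini's theorem and four sign checks. The three separate computations LP(49)–(55), LP(59)–(62) and LP(84)–(86) are not needed, and the five cases whose proofs are omitted in [4] are included. The conditions remain sufficient conditions only: we assert nothing about optimality when the candidate is infeasible.

**Simultaneous Solvability.** It is stated in [4] that the method can apply without both problems having solutions. One indeed need not know beforehand that both are solvable. However, the proofs above show that whenever the hypotheses of one of Theorems Ia–IVa hold, both problems have bounded optimal solutions of equal value.

## APPENDIX

### AN EXAMPLE

The steel mill problem in the appendix of [4] has $D=0$ and

$$a=(1,0),\qquad b=(0,1),\qquad B=\begin{bmatrix}1&-1\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\-1&1\end{bmatrix}.$$

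It is treated there for $T=1$. We take $T>1$ and write $\tau=T-t$. Since $B^{-1}\ge0$, we use Duality Theorem IIa. Its equations are

$$a-\lambda=(1,0)+(-1,1)\int_t^T y_2(s)\,ds,\qquad y=(a-\lambda)^+B^{-1},\qquad x=\Delta\,(c,c),$$

where $c=1+z_2-z_1$ is the capacity of the mill. Substitution verifies the following solution.

| | $0<t<T-1$ | $T-1<t<T$ |
|---|---|---|
| $a-\lambda$ | $(1-e^{\tau-1},\ e^{\tau-1})$ | $(1-\tau,\ \tau)$ |
| $\Delta$ | $\operatorname{diag}(0,1)$ | $I$ |
| $c$ | $e^t$ | $e^{T-1}$ |
| $x$ | $(0,\ e^t)$ | $(e^{T-1},\ e^{T-1})$ |
| $y$ | $(0,\ e^{\tau-1})$ | $(1-\tau,\ 1)$ |

The primal constraints are $0\le x_1\le x_2\le c$, and they hold. Thus $x$ and $y$ are optimal, with common value $e^{T-1}$. On the first interval $\Delta$ does not commute with $B^{-1}$. Theorem IIb is therefore unavailable, although the multiplier still gives the dual solution.
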